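\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\Gr}{\mathrm{Gr}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{On the largest geodesically convex sets of the Grassmann Manifold: a sharp waist-type inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Geodesic convexity has been proposed as a route to global convergence of block Majorization-Minimization (MM) algorithms on the Grassmann manifold $\Gr(N,D)$. We determine how much of the manifold it can reach. If $n$ is the real dimension of $\Gr(N,D)$ and $D=o(N)$, the largest measure of a proper closed geodesically convex set is $2^{-(1+o(1))n/2}$, in both the real and the complex case. The exponent comes from a sharp inequality for arbitrary sets: if the $\rho$-neighborhood of a set, in the largest principal angle, contains no projective line of subspaces, then the set has measure at most $(\cos\rho)^{(1-o(1))n}$. As consequences, we find the exact exponential size of the region where a quasiconvex surrogate can be informative, and we show that subspace iteration has, to first order in the exponent, the largest robust basin of attraction among continuous schemes whose steps are shorter than a right angle.
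\end{abstract}

\section{Introduction}

Block Majorization-Minimization (MM) updates one block of variables at a time by minimizing an upper bound of the cost. Its classical convergence theory needs convex constraints \cite{rhl}, which excludes the many problems in which one unknown is a subspace. Lopez and Riba \cite{lr} addressed this case by constraining the subspace to a geodesically convex subset of the Grassmann manifold and by requiring a geodesically quasiconvex surrogate. Geodesically convex constraints also appear in the complexity theory of \cite{lbnl}, whereas \cite{pv} works under other hypotheses.

The guarantee sought in \cite{lr} is global. Its reach therefore depends on how large a geodesically convex set can be, either as a constraint set or as a sublevel set of a surrogate. On a sphere, a proper convex set can fill half of the space. On the Grassmannian, the standard example consists of the subspaces whose principal angles to a fixed one are at most $\pi/4$ \cite[Lemma 2 and Remark 2]{as}. A related region of the oriented Grassmannian was found in \cite{jx}, and volumes of balls have been studied in coding theory \cite{bn}. These works treat particular sets. We know of no published result that rules out convex sets exponentially larger than the $\pi/4$ ball.

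The question is related to waist inequalities, which bound from below the neighborhoods of topologically unavoidable sets. Such inequalities are known for spheres and Gaussian space \cite{gromov}, and they descend to projective spaces \cite{ahk}. They concern Euclidean or Riemannian neighborhoods, while the distance relevant here is the largest principal angle, which behaves as an operator norm. For this distance, concentration of measure \cite{ms} acts only at the scale $e^{-cN}$, far from the scale $e^{-cDN}$ of the problem.

The goal of this paper is to prove a waist-type inequality at the latter scale, with the sharp constant when $D=o(N)$. It implies that the $\pi/4$ ball is optimal to first order in the exponent, and it also yields sharp limits for basins of attraction and for continuous choices of bases. When $D$ is proportional to $N$, we obtain the order of the exponent but not its constant. The proof borrows McCann's displacement convexity \cite{mccann}, used as in Talagrand's transport inequality \cite{talagrand}, the net argument of Milman's proof of Dvoretzky's theorem \cite{ms}, and the Cheeger--Gromoll theory of convex sets \cite{cg}. The new step is to minimize entropy under an operator norm constraint and to show that the topological obstruction forces this constraint to be nearly active in almost every singular direction.

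\section{Mathematical Preliminaries and Definitions}

\subsection{Grassmann manifold concepts}

\subsubsection{Notation}
Let $\F=\mathbb R$ and $\beta=1$, or $\F=\mathbb C$ and $\beta=2$. The manifold $\Gr(N,D)$ of $D$-dimensional subspaces of $\F^N$ has real dimension $n=\beta D(N-D)$ and an invariant probability measure $\sigma$. By passing to orthogonal complements, we assume $1\le D\le N/2$. A subspace is identified with any of its orthonormal bases. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

\subsubsection{Distances}
Geodesics refer to the canonical metric, which has nonnegative sectional curvature and, for $N\ge3$, positive Ricci curvature. Neighborhoods refer to the largest principal angle $d(X,Y)$, which is also a metric:
\[
B(X,\theta)=\{Y: d(X,Y)<\theta\},\qquad
\mathcal A_\rho=\{Y: d(X,Y)\le\rho\text{ for some }X\in\mathcal A\}.
\]
If $d(X,Y)<\pi/2$, the shortest geodesic from $X$ to $Y$ is unique and depends continuously on its endpoints \cite{wong}.

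\begin{lemma}\label{lem:vol}
For $0<\theta\le\pi/2$, we have $\binom ND^{-1}\sin^n\theta\le\sigma(B(X,\theta))\le\sin^n\theta$.
\end{lemma}
\begin{proof}
The squared sines $x_i$ of the principal angles between $X$ and a uniform $Y$ form a Jacobi ensemble \cite[Ch.~3]{forrester}, with density proportional to
\[
\prod_i x_i^{\beta(N-2D+1)/2-1}(1-x_i)^{\beta/2-1}\prod_{i<j}|x_i-x_j|^\beta .
\]
Rescaling each $x_i$ by $\sin^2\theta$ gives
\[
\sigma(B(X,\theta))=\sin^n\theta\;\E\prod_i\Big(\frac{1-x_i}{1-x_i\sin^2\theta}\Big)^{1-\beta/2}.
\]
The product lies between $\prod_i(1-x_i)=|\det X^*Y|^2$ and $1$. By symmetry and the Cauchy--Binet formula, $\E|\det X^*Y|^2=\binom ND^{-1}$.
\end{proof}

Note that $\log\binom ND\le D\log N=o(n)$ as $N\to\infty$.

\subsubsection{Pencils}
Given subspaces $E\subset E'$ of dimensions $D-1$ and $D+1$, the set $\{X:E\subset X\subset E'\}$ is a projective line, called a \emph{pencil}. Over a pencil, the determinant of the tautological bundle is the M\"obius bundle or the Hopf bundle, and is thus nontrivial. Hence a pencil admits no continuous choice of bases, and its inclusion in $\Gr(N,D)$ is not null-homotopic.

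\subsection{Geodesic convexity concepts}

\subsubsection{Convex sets and quasiconvex functions}
As in \cite{lr}, a set is \emph{geodesically convex} if any two of its points are joined by some shortest geodesic contained in it. A function is \emph{geodesically quasiconvex} if any two points are joined by a shortest geodesic on which it does not exceed its larger endpoint value.

\subsubsection{The ball of radius $\pi/4$}
Its convexity is stated in \cite{as} for $\F=\mathbb R$. We need the following version with a barrier function.

\begin{lemma}\label{lem:ball}
Let $J=2GG^*-I$. Any two points of $B(G,\pi/4)$ are joined by a unique shortest geodesic, which stays in this ball. The function $b_G(X)=-\log\det(X^*JX)$ is strictly convex along geodesics in the ball and tends to $+\infty$ at its boundary.
\end{lemma}
\begin{proof}
The eigenvalues of $M=X^*JX$ are $\cos2\theta_i$, where $\theta_i$ are the principal angles to $G$. So the ball is $\{M\succ0\}$, and $b_G$ blows up at its boundary. For $X$ in the ball, $J$ is negative definite on $X^\perp$, because $X^\perp$ and $G^\perp$ have the same nonzero principal angles as $X$ and $G$. Thus $Y\cap X^\perp=\{0\}$, that is, $d(X,Y)<\pi/2$, for all $X,Y$ in the ball.

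A geodesic with velocity $\Delta$, where $X^*\Delta=0$, has second derivative $-X\Delta^*\Delta$. Consequently,
\[
b_G''=\tr\big((M^{-1}M')^2\big)-2\tr(M^{-1}\Delta^*J\Delta)+2\|\Delta\|_F^2\ge2\|\Delta\|_F^2 .
\]
The pairs whose shortest geodesic stays in the ball form a nonempty open subset of the connected set $B(G,\pi/4)^2$. This subset is also relatively closed, since on such geodesics $b_G$ is bounded by its endpoint values. It therefore contains all pairs.
\end{proof}

\subsubsection{Distance to the boundary}
We use the following consequences of \cite[Theorems 1.6 and 1.10]{cg}. Let $\mathcal K$ be a proper closed geodesically convex set of positive measure in a compact manifold of nonnegative curvature, and let $u$ be the Riemannian distance to its complement.
\begin{enumerate}
\item[(C1)] $\mathcal K$ is the closure of its interior, and $u$ is concave along every geodesic in $\mathcal K$.
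\item[(C2)] If $u$ is a positive constant along a nonconstant geodesic $\Gamma$, and $\xi$ is the initial direction of any shortest path from $\Gamma(0)$ to $\partial\mathcal K$, then $\Gamma'(0)$ and $\xi$ span a plane of zero curvature.
\end{enumerate}

\subsection{Gaussian entropy concepts}

\subsubsection{Standard inequalities}
Put $m=\beta N$. On any space of vectors or matrices over $\F$, let $\gamma$ be the law with independent real coordinates $\mathcal N(0,1/m)$. Let $H(Y)\ge0$ be the relative entropy of the law of $Y$ with respect to $\gamma$, and let $H(Y|Z)$ be the average relative entropy of the conditional laws. Besides the chain rule and weak lower semicontinuity, we use the following facts.
\begin{enumerate}
\item[(G1)] If $Z$ takes at most $k$ values, then $H(Y)\le H(Y|Z)\le H(Y)+\log k$.
\item[(G2)] $H(Y)\ge\Pr(Y\in\mathcal Z)\log(1/\gamma(\mathcal Z))-\log2$ for every Borel set $\mathcal Z$.
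\item[(G3)] If $\Xi\sim\gamma$ is independent of $Y$, then $H(Y\cos\tau+\Xi\sin\tau)\le H(Y)\cos^2\tau$. This follows from the Shannon--Stam inequality \cite{dct}.
\item[(G4)] $\gamma(\mathcal Z)\,\gamma(\{x:\operatorname{dist}(x,\mathcal Z)>t\})\le e^{-mt^2/4}$ for Borel $\mathcal Z\subset\F^N$ \cite{maurey}.
\item[(G5)] Let $\Xi\sim\gamma$ be $N\times D$, and let $Q$ be a fixed $N\times D$ matrix with orthonormal columns. As $D/N\to0$, both $\|\Xi^*\Xi-I\|$ and $\|Q^*\Xi\|$ tend to $0$ in probability \cite[Ch.~4]{vershynin}.
\end{enumerate}

\subsubsection{Constrained displacement convexity}
McCann's argument \cite{mccann} is compatible with a convex constraint on the displacement.

\begin{lemma}\label{lem:disp}
Let $X,G$ be bounded random matrices with finite relative entropies and $\|G-X\|\le t$. There is a coupling of their laws for which $\|G-X\|\le t$ and, for all $\lambda\in[0,1]$,
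\begin{equation}\label{eq:disp}
H((1-\lambda)X+\lambda G)\le(1-\lambda)H(X)+\lambda H(G)-\lambda(1-\lambda)\frac m2\E\|G-X\|_F^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\psi(U)$ be the average of $(\operatorname{Re}x^*Uy-t)_+^3$ over unit vectors $x,y$. This function is convex and $C^2$, and it vanishes exactly when $\|U\|\le t$. Consider the transport cost $k_j(G-X)$, where $k_j(U)=\|U\|_F^2+j\psi(U)$. For a strongly convex $C^2$ cost and absolutely continuous, compactly supported marginals, the optimal coupling is given by a map $T$. Almost everywhere, $T$ is injective and has an approximate differential with nonnegative real eigenvalues \cite[Theorems 6.2.4 and 6.2.7]{ags}.

For $0<\lambda<1$, the map $T_\lambda=(1-\lambda)\mathrm{id}+\lambda T$ is also injective almost everywhere. Indeed, suppose that $X+\lambda U=X'+\lambda U'$ for distinct displacements $U,U'$. Exchanging the targets replaces these by $(1-\lambda)U+\lambda U'$ and $\lambda U+(1-\lambda)U'$. This lowers the cost, contradicting cyclical monotonicity.

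By change of variables \cite[Lemma 5.5.3]{ags}, the differential entropy of $T_\lambda(X)$ equals that of $X$ plus
\[
\E\log\det((1-\lambda)I+\lambda\nabla T)\ge\lambda\,\E\log\det\nabla T .
\]
Up to a constant, $H$ is $\frac m2\E\|\cdot\|_F^2$ minus the differential entropy, so this coupling satisfies \eqref{eq:disp}. Comparison with the original coupling gives $\E\psi(T(X)-X)=O(1/j)$. A weak limit as $j\to\infty$ therefore obeys the constraint, and it satisfies \eqref{eq:disp} by lower semicontinuity.
\end{proof}

\section{Sharp measure bounds for subsets of the Grassmann Manifold}

Consider the extremal problem
\[
\nu(N,D)=\sup\{\sigma(\mathcal K):\mathcal K\subsetneq\Gr(N,D)\text{ is closed and geodesically convex}\}.
\]

\begin{theorem}\label{thm:convex}
As $D/N\to0$, with $D$ fixed or growing,
\[
\nu(N,D)=2^{-(1+o(1))n/2}.
\]
Moreover, $\binom ND^{-1}2^{-n/2}\le\nu(N,D)\le2e^{-c_0n}$ for all $D\le N/2$, with an absolute constant $c_0>0$.
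\end{theorem}

The upper bounds follow from a statement that assumes neither convexity nor connectedness.

\begin{theorem}\label{thm:pencil}
For $\rho\in(0,\pi/2)$ and $\varepsilon\in(0,1)$ there is $c=c(\rho,\varepsilon)>0$ with the following property. If $D\le cN$ and $\mathcal A\subset\Gr(N,D)$ is a Borel set such that $\mathcal A_\rho$ contains no pencil, then
\begin{equation}\label{eq:main}
\sigma(\mathcal A)\le(\cos\rho)^{(1-\varepsilon)n}.
\end{equation}
For all $D\le N/2$, such a set satisfies $\sigma(\mathcal A)\le2e^{-c_\rho n}$, where $c_\rho>0$ depends only on $\rho$.
\end{theorem}

The exponent in \eqref{eq:main} is sharp for every $\rho$. The $\rho$-neighborhood of $B(X_0,\pi/2-\rho)$ lies in the contractible set $B(X_0,\pi/2)$, and Lemma~\ref{lem:vol} gives its measure. Equivalently, among the closed sets that meet every pencil, the Schubert variety $\{X:\det X_0^*X=0\}$ leaves the most room outside its $\rho$-neighborhood, to first order in the exponent.

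The proof has three parts. We first find a large column section in Gaussian space. We then turn that section into a pencil. Finally, we show that no pencil lies within a distance $\rho<\pi/4$ of a proper convex set of positive measure.

\begin{lemma}\label{lem:gauss}
Let $0<s<r$ and $L,\delta>0$. The following holds when $D/N$ is small enough in terms of these four numbers. Let $\mathcal S\subset\{X\in\F^{N\times D}:\|X\|\le L\}$ be compact, and suppose that it supports a random matrix $X$ with $H(X)\le mDs^2/2$. Put $\mathcal S^r=\mathcal S+\{U:\|U\|\le r\}$. Then there are a unit vector $v\in\F^D$ and a matrix $G_0$ with $G_0v=0$ such that
\begin{equation}\label{eq:section}
\gamma(\{x\in\F^N:G_0+xv^*\in\mathcal S^r\})\ge e^{-\delta m}.
\end{equation}
\end{lemma}
\begin{proof}
Suppose that every such section has measure less than $e^{-\delta m}$. Fix $s<s_1<r_0<r_1<r$, and put $\kappa=1-s^2/s_1^2$ and $\mu=r_0^2-s_1^2$. The constants $C,C_1$ below depend only on these numbers and on $L$. Define
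\[
h(t)=\min\{H(G): G\text{ can be coupled with }X\text{ so that }\|G-X\|\le t\}.
\]
The minimum exists by compactness and lower semicontinuity, and $0\le h(t)\le mDs^2/2$. We will show that $h$ decreases too fast on $[r_0,r_1]$ to obey these bounds. Fix $t\in[r_0,r_1]$.

\emph{Step 1: many directions have slack.} Take a minimizer $G$, couple it with $X$ by Lemma~\ref{lem:disp}, and put $U=G-X$. Every interpolant is admissible for $h(t)$, so the left side of \eqref{eq:disp} is at least $H(G)$. Rearranging, dividing by $1-\lambda$ and letting $\lambda\to1$ gives
\[
\frac m2\E\|U\|_F^2\le H(X)-H(G)\le\frac{mDs^2}2 .
\]
Let $\Pi$ be the spectral projector of $U^*U$ for the eigenvalues in $[0,s_1^2]$. Since $\|U\|_F^2\ge s_1^2(D-\rank\Pi)$, we obtain
\begin{equation}\label{eq:rank}
\E\rank\Pi\ge\kappa D .
\end{equation}

\emph{Step 2: noise of size $\tau$ in these directions costs only $O(\tau^4)$ in radius.} Let $\tau\in(0,1)$ be a small constant, to be chosen in Step 4. The orthogonal projectors on $\F^D$ have a $\tau^3$-net, consisting of projectors, with at most $(3/\tau^3)^{2D^2}$ elements. Let $\hat\Pi$ be a nearest element of this net to $\Pi$. It has the same rank as $\Pi$, since $\|\hat\Pi-\Pi\|<1$. Take $\Xi\sim\gamma$ independent of $(X,G)$ and set
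\[
\Phi=(\cos\tau-1)G+\Xi\sin\tau,\qquad G'=G+\Phi\hat\Pi .
\]
Choose measurably an orthonormal $N\times D$ matrix $Q=Q(U)$ whose range contains that of $U$. Consider the event
\[
\mathcal E=\{\|\Xi\|\le2,\ \|Q^*\Xi\|\le\tau\}.
\]
By unitary invariance, its conditional probability given $(X,G)$ is a constant $1-p$. Thus $\mathcal E$ is independent of $(X,G)$. By (G5), $p\to0$ as $D/N\to0$.

On $\mathcal E$ we have $\|\Phi\|\le C\tau$ and $\|U^*\Phi\|\le C\tau^2$, because $\|G\|\le L+r$ and $U^*\Xi=U^*QQ^*\Xi$. For a unit vector $z$, put $y=\|\Pi z\|$. Then $\|Uz\|^2\le s_1^2y^2+t^2(1-y^2)\le t^2-\mu y^2$. If $C^2\tau^2\le\mu/2$, it follows that
\[
\|(U+\Phi\Pi)z\|^2\le t^2-\mu y^2+2C\tau^2y+C^2\tau^2y^2\le t^2+2C^2\tau^4/\mu .
\]
Also $\|\Phi(\hat\Pi-\Pi)\|\le C\tau^4$. Hence
\begin{equation}\label{eq:radius}
\|G'-X\|\le t+C_1\tau^4\quad\text{on }\mathcal E .
\end{equation}

\emph{Step 3: the noise lowers the entropy by order $\tau^2mD$.} Condition on a value of $\hat\Pi$, and let $v_1,\dots,v_k$ be an orthonormal basis of its range. Define
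\[
G^{(i)}=G+\Phi\sum_{l\le i}v_lv_l^*,\qquad G^{(0)}=G,\quad G^{(k)}=G'.
\]
Passing from $G^{(i-1)}$ to $G^{(i)}$ leaves $R_i=G^{(i-1)}(I-v_iv_i^*)$ unchanged. It replaces the column $Gv_i$ by $Gv_i\cos\tau+\Xi v_i\sin\tau$, where $\Xi v_i\sim\gamma$ is independent of $G^{(i-1)}$. The chain rule and (G3) give
\[
H(G^{(i-1)})-H(G^{(i)})\ge H(Gv_i\,|\,R_i)\sin^2\tau .
\]
If $r_1+C\tau\le r$, then $G^{(i-1)}\in\mathcal S^r$ on $\mathcal E$. On that event, $Gv_i$ lies in the section of $\mathcal S^r$ determined by $R_i$ and $v_i$, whose measure is less than $e^{-\delta m}$. Applying (G2) conditionally on $R_i$, we get
\[
H(Gv_i\,|\,R_i)\ge(1-p)\delta m-\log2\ge\delta m/4
\]
when $D/N$ is small. Now sum over $i$, average over $\hat\Pi$, and use \eqref{eq:rank} and both sides of (G1). Without conditioning, this yields
\begin{equation}\label{eq:gain}
H(G')\le h(t)-\tfrac14\kappa\delta mD\sin^2\tau+2D^2\log(3/\tau^3).
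\end{equation}

\emph{Step 4: iteration.} Let $G''=G'$ on $\mathcal E$, and $G''=G$ otherwise. By \eqref{eq:radius}, $G''$ is admissible for $h(t+C_1\tau^4)$. Apply (G1) to the indicator of $\mathcal E$. Since $\mathcal E$ is independent of $G$ and relative entropies are nonnegative,
\[
H(G'')\le H(G'\,|\,1_{\mathcal E})+pH(G)\le H(G')+\log2+p\,mDs^2/2 .
\]
For fixed $\tau$, the last two terms here and the last term of \eqref{eq:gain} are $o(mD)$ as $D/N\to0$, uniformly in $t$. For small $D/N$, we conclude that
\begin{equation}\label{eq:iterate}
h(t+C_1\tau^4)\le h(t)-\tfrac18\kappa\delta mD\sin^2\tau\qquad\text{for all }t\in[r_0,r_1].
\end{equation}
Before restricting $D/N$, choose $\tau$ small enough for Steps 2 and 3 and such that
\[
\Big\lfloor\frac{r_1-r_0}{C_1\tau^4}\Big\rfloor\frac{\kappa\delta\sin^2\tau}8>\frac{s^2}2 .
\]
Iterating \eqref{eq:iterate} from $t=r_0$ then makes $h$ negative, a contradiction.
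\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pencil}]
Suppose that \eqref{eq:main} fails. By inner regularity, we may assume that $\mathcal A$ is compact. Put $a=1/\cos\rho$ and define
\[
r=(1-\eta)\tan\rho-\eta,\qquad s^2=(1+\eta)^2\tan^2\rho-\varepsilon\log a,\qquad\delta=\eta^2/72 .
\]
Here $s^2>0$, since $\tan^2\rho=a^2-1\ge2\log a$. We fix $\eta\in(0,1)$ so small that $0<s<r$.

Let $\mathcal W$ be the compact set of $N\times D$ matrices with span in $\mathcal A$ and all singular values in $[1-\eta,1+\eta]$. The span of a Gaussian matrix is uniform and independent of its singular values. Hence (G5) gives $\gamma(\mathcal W)\ge\sigma(\mathcal A)/2$ for small $D/N$. Let $W$ have the law $\gamma$ conditioned on $\mathcal W$, and set $X=aW$ and $\mathcal S=a\mathcal W$. The ambient real dimension is $mD\ge n$, so
\begin{align*}
H(X)&=\log\frac1{\gamma(\mathcal W)}-mD\log a+\frac m2(a^2-1)\E\|W\|_F^2\\
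&\le\log2-\varepsilon mD\log a+\frac{mD}2(1+\eta)^2\tan^2\rho\le\frac{mDs^2}2
\end{align*}
for large $N$. Lemma~\ref{lem:gauss} provides $G_0$ and $v$ whose section $\mathcal Z$ in \eqref{eq:section} has measure at least $e^{-\delta m}$.

Let $Y\sim\gamma$ be $N\times2$, and fix a finite $\eta/3$-net of the unit sphere of $\F^2$. For each point $z$ of the net, (G4) gives
\[
\Pr\big(\operatorname{dist}(Yz,\mathcal Z)>\eta/3\big)\le e^{-m\eta^2/72}.
\]
The size of the net does not depend on $N$. For large $N$, some $Y$ with $\|Y\|\le2$ therefore avoids all these events, and then $\operatorname{dist}(Yz,\mathcal Z)\le\eta$ for every unit $z$.

Consequently, each matrix $G_z=G_0+Yzv^*$ is within operator distance $r+\eta=(1-\eta)\tan\rho$ of some $X_z\in\mathcal S$. The singular values of $X_z$ are at least $(1-\eta)/\cos\rho$, so
\[
\|(G_z-X_z)w\|\le\|X_zw\|\sin\rho\qquad\text{for all }w\in\F^D .
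\]
Thus $G_z$ has full rank and $d(\spn G_z,\spn X_z)\le\rho$. Since $G_0v=0$, we have $\spn G_z=\spn G_0+\F Yz$. Full rank for every $z$ shows that $\spn G_0$ has dimension $D-1$ and that $\spn G_0+\spn Y$ has dimension $D+1$. The subspaces $\spn G_z$ therefore form a pencil in $\mathcal A_\rho$. This contradiction proves \eqref{eq:main}.

For general $D$, put $q=N-D$ and $c=\min\{c(\rho,1/2),1/2\}$. If $q<1/c$, then $n$ is bounded and the claim holds with a small $c_\rho$. Otherwise, let $D'=\min\{D,\lfloor cq\rfloor\}\ge cD/2$. The subspaces containing a fixed $E$ of dimension $D-D'$ form an isometric copy of $\Gr(q+D',D')$, whose pencils are pencils of $\Gr(N,D)$. Apply \eqref{eq:main} to the part of $\mathcal A$ in this copy and average over a uniform $E$. This gives $\sigma(\mathcal A)\le(\cos\rho)^{\beta D'q/2}\le(\cos\rho)^{cn/4}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
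The closure of $B(G,\pi/4)$ is proper, and it is geodesically convex by Lemma~\ref{lem:ball} and a limit of geodesics. Lemma~\ref{lem:vol} gives the lower bound.

For the upper bounds we may assume $N\ge5$. Let $\mathcal K$ be proper, closed and geodesically convex, with $\sigma(\mathcal K)>0$. By Theorem~\ref{thm:pencil}, applied with $\rho$ close to $\pi/4$, it suffices to show that $\mathcal K_\rho$ contains no pencil when $\rho<\pi/4$. Suppose that it contains a pencil $\ell$.

\emph{Step 1: smoothing.} Let $u$ be the Riemannian distance to the complement of $\mathcal K$. By (C1) and the compactness of $\ell$, there is $w>0$ such that every ball $B(G,\pi/4)$ with $G\in\ell$ meets $\{u\ge4w\}$. Let $\chi$ be a smooth probability density on $\mathrm{SO}(N)$ or $\mathrm U(N)$. We take it positive at the identity and supported on elements that move every subspace a Riemannian distance less than $w$. Define
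\[
\varphi(X)=\int\sqrt{u(RX)}\,\chi(R)\,dR,\qquad\mathcal K'=\{\varphi\ge\sqrt{3w}\}.
\]
The function $\varphi$ is smooth. Since $u$ is $1$-Lipschitz, $\{u\ge4w\}\subset\mathcal K'\subset\{u\ge2w\}$.

Join two points of $\mathcal K'$ by a shortest geodesic $\Gamma$ in $\mathcal K$. By (C1), $u\ge2w$ on $\Gamma$, so $R\Gamma$ lies in $\mathcal K$ whenever $\chi(R)>0$. Hence $\varphi\circ\Gamma$ is concave. It follows that $\mathcal K'$ is geodesically convex and that every critical point of $\varphi$ in $\mathcal K'$ is a global maximizer.

\emph{Step 2: the inclusion of $\mathcal K'$ is null-homotopic.} Suppose that $\Gamma$ joins two distinct maximizers. Then $\varphi\circ\Gamma$ is constant, so each concave function $\sqrt{u\circ R\Gamma}$, for $R$ near the identity, is affine. Its square is concave by (C1), which forces it to be constant.

Now restrict $R$ to the stabilizer of $\Gamma(0)$, and let $\xi$ be the direction of a shortest path from $\Gamma(0)$ to $\partial\mathcal K$. By (C2), all the vectors $R\Gamma'(0)$ lie in the kernel of the positive semidefinite curvature form $\Delta\mapsto\langle\mathrm{Rm}(\Delta,\xi)\xi,\Delta\rangle$. By analyticity, their span is invariant under the connected stabilizer. This group is $\mathrm{SO}(D)\times\mathrm{SO}(N-D)$ or $\mathrm U(D)\times\mathrm U(N-D)$, and it acts irreducibly on the real tangent space because $N-D\ge3$. So the form vanishes, contradicting positive Ricci curvature.

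Thus $\varphi$ has exactly one critical point in the compact set $\mathcal K'$. Its ascending gradient flow carries all of $\mathcal K'$ into a contractible neighborhood of that point in finite time.

\emph{Step 3: moving the pencil into $\mathcal K'$.} Extend $b_G$ by $+\infty$ outside $B(G,\pi/4)$. For $G\in\ell$, its minimum over $\mathcal K'$ is finite, and by Lemma~\ref{lem:ball} it is attained at a unique point $P(G)$. The extended function is jointly continuous, so compactness and uniqueness make $P$ continuous. Since $d(G,P(G))<\pi/4$, shortest geodesics give a homotopy from the inclusion of $\ell$ to $P$. By Step 2, $P$ is null-homotopic in $\Gr(N,D)$, which is impossible for a pencil.
\end{proof}

Theorem~\ref{thm:convex} settles the size of a proper constraint set in the framework of \cite{lr}. When the constraint set is the whole manifold, the same bound falls on the surrogate.

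\begin{corollary}
A continuous geodesically quasiconvex function $g$ on $\Gr(N,D)$ equals its maximum outside a set of measure at most $\nu(N,D)$. In particular, if $g$ majorizes a cost $f$, then $g\ge\max f$ outside that set. The exponent in Theorem~\ref{thm:convex} is sharp for this statement too.
\end{corollary}
\begin{proof}
The set $\{g<\max g\}$ is an increasing union of proper closed geodesically convex sublevel sets. For sharpness, take $g=-e^{-b_G}$ on $B(G,\pi/4)$ and $g=0$ elsewhere, and use Lemmas~\ref{lem:vol} and~\ref{lem:ball}.
\end{proof}

Theorem~\ref{thm:pencil} also constrains algorithms that make no use of convexity. Let $T$ be the map on $\Gr(N,D)\times\mathcal C$ given by one sweep of a block algorithm, where $\mathcal C$ is a closed convex set. Call $T$ \emph{admissible} if it is continuous and always moves the subspace by $d<\pi/2$. Continuity holds, for example, for block MM with compact $\mathcal C$, jointly continuous surrogates and unique minimizers.

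\begin{corollary}\label{cor:basin}
Let $D\le c(\rho,\varepsilon)N$, and let $\Omega\subset\Gr(N,D)$ be either
\begin{enumerate}
\item[(a)] an open set on which orthonormal bases can be chosen continuously, or
\item[(b)] the set of $G$ such that the orbit of $(G,\mathbf c_0)$ under an admissible $T$ converges to an asymptotically stable fixed point, where $\mathbf c_0\in\mathcal C$ is fixed.
\end{enumerate}
Then the set $\{X:\{X\}_\rho\subset\Omega\}$ has measure at most $(\cos\rho)^{(1-\varepsilon)n}$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:pencil}, it suffices to show that $\Omega$ contains no pencil $\ell$. In case (a) this was noted in Section II. In case (b), the basins are open and disjoint, so the connected compact set $\ell\times\{\mathbf c_0\}$ would lie in one of them. By stability, its iterates would converge uniformly to a point. The subspace component of a late iterate would then be null-homotopic. However, shortest geodesics between successive iterates make it homotopic to the inclusion of $\ell$, a contradiction.
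\end{proof}

\begin{example}
Both parts of Corollary~\ref{cor:basin} are sharp. Consider Principal Component Analysis, with cost $-\tr(G^*MG)$, where $M\succ0$ has a unique dominant $D$-dimensional eigenspace $X_0$. Linearizing at $G_i$ and optimizing over the basis of $G$ gives the majorant
\[
g(G\,|\,G_i)=\tr(G_i^*MG_i)-2\|G^*MG_i\|_* ,
\]
where $\|\cdot\|_*$ is the nuclear norm. Its unique minimizer is $\spn(MG_i)$, so this MM algorithm is subspace iteration. It is admissible because $G_i^*MG_i$ is invertible, and the basin of $X_0$ is $\Omega=B(X_0,\pi/2)$. On the same set, the polar factor of $XX^*X_0$ is a continuous choice of basis for $X$. Every $X\in B(X_0,\pi/2-\rho)$ satisfies $\{X\}_\rho\subset\Omega$, and these points have measure $(\cos\rho)^{(1+o(1))n}$ by Lemma~\ref{lem:vol}.
\end{example}

\section{Conclusions}

For $D=o(N)$, we have located at $(\cos\rho)^{(1+o(1))n}$ the measure above which the $\rho$-neighborhood of every subset of the Grassmannian contains a pencil. At $\rho=\pi/4$, this gives the exact exponential size of the largest proper geodesically convex set. Geodesic convexity is thus a local tool for subspace problems, and no other choice of region improves the exponent of the $\pi/4$ ball. The same inequality identifies subspace iteration, and alignment to a fixed subspace, as asymptotically the most robust among admissible algorithms and continuous basis choices, respectively.

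Two questions remain open. The first is the sharp constant when $D$ is proportional to $N$, where the $O(D^2)$ cost of specifying the slack directions in \eqref{eq:gain} is no longer negligible. The second is whether the $\pi/4$ ball is an exact maximizer for every $N$ and $D$.

\end{document}
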